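# Sharp stability theory for the one-parameter dynamics of online linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract—** The stability theorem of Hiraoka et al. for online linear discriminant analysis (OLDA) is corrected and sharpened. A necessary condition for stability, which is also sufficient except on a boundary, is proved in four cases: the parameter α is 0 or 1/2, there are at most two features, the variance matrices commute, or the within-class condition number is below an explicit bound. For every other α in (0,1) and three or more features, suitable data make all fixed points unstable, and other data create spurious attractors in the region previously thought to be safe. With four or more features, the bound on the condition number has the optimal order as α → 1/2. The open question on potential functions is also answered.

## I. Introduction

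Linear discriminant analysis (LDA) extracts features by solving a generalized eigenvalue problem for two variance matrices B and W. When high-dimensional data arrive one by one, solving this problem again at each step is expensive. Adaptive algorithms [2][3] avoid this cost by following a matrix differential equation.

Hiraoka, Hidai, Mizoguchi, Mishima and Yoshizawa [1] introduced a family of such equations with a parameter α. Their main theorems state that no spurious fixed point is stable for α = 0, and that stable spurious fixed points lie far from the origin for 0 < α < 1. They did not decide whether the desired solution is stable, and they asked which members of the family have a potential.

More is known about two members. For α = 0 and W = I, the equation is Oja's flow [4], whose global behavior is analyzed in [5][6]. For α = 0 and general W, Chen et al. [7] classified the equilibria through a Lagrangian, and analyzed convergence for one feature and commuting matrices. For α = 1/2 and W = I, the equation is Xu's gradient flow [8]. Its potential, the orbital minimization functional, has no spurious local optimum when B is definite [9]. We know of no stability result beyond [1] for general α and W.

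In the present paper, we determine exactly the values of α and the numbers of features for which the dynamics always selects the right solution. We also show that Theorem 3 of [1] is false as stated, and we prove a stronger conclusion under explicit conditions.

## II. One-parameter family of matrix dynamics

By *data* we mean symmetric N×N matrices $W\succ0$ and $B\succeq0$ with $\operatorname{rank}B\ge L$, where L is the number of features. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $W^{-1}B$, and let κ be the condition number of W. An N×L matrix A is a *solution* if

$$BA=WA\Gamma,\qquad A^TWA=I \tag{1}$$

for a symmetric matrix Γ. LDA requires a *principal* solution, for which Γ has the eigenvalues $\lambda_1,\dots,\lambda_L$. The dynamics of [1] is

$$\dot A=BA-\alpha BAA^TWA-\beta WAA^TBA,\qquad \beta=1-\alpha. \tag{2}$$

Every solution is a fixed point of (2). The other fixed points are called *spurious*.

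The dynamics commutes with right multiplication by orthogonal matrices. For α ≠ 1, such a multiplication brings any fixed point to the form

$$\begin{aligned}J_B:=A^TBA&=\operatorname{diag}(\mu_1,\dots,\mu_K,0,\dots,0),\\ J_W:=A^TWA&=\operatorname{diag}(1,\dots,1,\omega_{K+1},\dots,\omega_L),\end{aligned} \tag{3}$$

with $\mu_1\ge\dots\ge\mu_K>0$ (Lemma 1).

Stability is meant in Lyapunov's sense. A fixed point is *attracting* if it is stable and every trajectory starting near it converges exponentially to a fixed point. It is *linearly unstable* if its Jacobian has an eigenvalue with positive real part, in which case it is not stable.

## III. Main theorems

The following theorems are proved in the Appendix.

**Theorem 1** *Suppose that $0\le\alpha<1$ and that at least one of the following holds:*

- *(i) $\alpha\in\{0,1/2\}$;*
- *(ii) $L\le2$;*
- *(iii) $BW=WB$;*
- *(iv) $|2\alpha-1|(\kappa-1)\le2\sqrt\kappa$.*

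*Then a fixed point (3) is linearly unstable unless*

$$\mu_j=\lambda_j\quad(j\le K),\qquad \alpha\omega_j\ge1\quad(K<j\le L). \tag{4}$$

*If (4) holds and all its inequalities are strict, the fixed point is attracting. The same conclusions hold for $L=1$ and $\alpha<0$.*

**Theorem 2** *Suppose that $0<\alpha<1$, $\alpha\ne1/2$ and $L\ge3$.*

*(a) For every $N\ge L$, there is a nonempty open set of positive definite data for which every fixed point is linearly unstable. For these data all trajectories are bounded for $t\ge 0$. For almost every $A(0)$, the trajectory has no limit, and its distance from the set of solutions does not tend to zero.*

*(b) For every $\omega\in(0,1/\alpha)$ with $\omega\neq1$, there are data with $N=L+1$ and $\operatorname{rank}B=L$ that have an attracting spurious fixed point with $J_W=\operatorname{diag}(1,\dots,1,\omega)$.*

*(c) There are positive definite data with $N=L+2$ that have an attracting solution for which the smallest eigenvalue $\lambda_N<\lambda_L$ is an eigenvalue of Γ.*

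**Theorem 3** *There are absolute constants $c_1,c_2>0$ with the following property. If $N\ge L\ge4$ and $0<|2\alpha-1|<c_1$, the data in Theorem 2(a) can be chosen with $\kappa\le c_2(2\alpha-1)^{-2}$.*

**Theorem 4** *Let $\alpha\in\mathbf R$. The statement "for all data, the stable solutions are exactly the principal solutions" is true if and only if*

$$L=1,\ \alpha<1;\qquad\text{or}\qquad L=2,\ 0\le\alpha<1;\qquad\text{or}\qquad L\ge3,\ \alpha\in\{0,1/2\}.$$

**Theorem 5** *Let $\alpha\in\mathbf R$ and $L\ge3$. The dynamics (2) is a gradient flow on $\{A:\det J_B\ne0\}$ for all data if and only if $\alpha\in\{0,1/2\}$. The smooth potential and the smooth Riemannian metric may both depend on α and on the data.*

Theorem 1 contains Theorem 2 of [1]. Under its hypotheses, it strengthens Theorem 3 of [1], which asserts only that each eigenvalue of $J_W$ equals 1 or is at least 1/α. It identifies the eigenvalues $\mu_j$, excludes $\omega_j=1$ for $j>K$, and supplies the converse. Condition (iv) holds for every α in [0,1) if $\kappa\le3+2\sqrt2$.

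Theorem 2 shows that hypotheses of this kind are needed. In particular, part (b) disproves Theorem 3 of [1] for each $\alpha\in(0,1)\setminus\{1/2\}$ and each $L\ge3$. For ω < 1, the spurious attractor is closer to the origin, in the W-norm, than the true solutions.

Theorems 1 and 3 together show that, for $L\ge4$, the condition number at which failure begins has exact order $(2\alpha-1)^{-2}$ as α → 1/2.

## IV. Consequences for the OLDA algorithm

The algorithm of [1] has a regularization coefficient, written here as γ > 0. Its averaged dynamics is (2) with $W=W_0+\gamma I$, where $W_0\succeq0$ is the within-class variance. Since $\kappa-1\le\|W_0\|/\gamma$, condition (iv) follows from

$$\gamma\ \ge\ (\alpha-\tfrac12)^2\,\|W_0\|. \tag{5}$$

For $0\le\alpha<1$, this choice makes the principal solutions of the regularized problem attracting and all its other solutions unstable.

For $L\ge4$ and α near 1/2, the rule (5) is optimal up to a constant factor. Indeed, the matrix W of Theorem 3 can be written as $W_0+\gamma I$ with any prescribed ratio $\gamma/\|W_0\|\le(2\alpha-1)^2/c_2$.

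## V. Discussion

The proof of Theorem 3 in [1] finds a perturbation whose norm grows at time zero. This does not imply instability, because the Jacobian need not be normal and the growth may be transient.

The special role of α = 0, α = 1/2 and $L\le2$ has a simple origin. In the linearization, features i and j interact through $a_{ij}=\alpha\mu_i+\beta\mu_j$. Rescaling the features can make these coefficients symmetric only if their products around each triangle agree in the two directions. The difference is

$$a_{12}a_{23}a_{31}-a_{21}a_{32}a_{13}=\alpha(1-\alpha)(2\alpha-1)(\mu_1-\mu_2)(\mu_1-\mu_3)(\mu_2-\mu_3).$$

Some points are not settled here. Theorem 1 leaves open the boundary case $\alpha\omega_j=1$, and it does not assert global convergence. Spurious fixed points are not classified for α ≥ 1, or for α < 0 with $L\ge2$. All results concern the differential equation (2), and no claim is made about the stochastic iteration.

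## VI. Conclusion

With three or more features, exactly two members of the family, α = 0 and α = 1/2, select the principal solution for all data. They are also the only members that always have a potential. The other members with 0 < α < 1 can fail to converge or can converge to wrong points. The regularization (5) restores the correct local stability.

## References

[1] K. Hiraoka, K. Hidai, H. Mizoguchi, T. Mishima and S. Yoshizawa, "One-parameter family of nonlinear dynamics for online linear discriminant analysis", Proc. NOLTA 2000.

[2] C. Chatterjee and V. P. Roychowdhury, "Self-organizing and adaptive algorithms for generalized eigen-decomposition", Proc. NIPS 1996.

[3] K. Hiraoka et al., "Convergence analysis of online linear discriminant analysis", Proc. IJCNN 2000.

[4] E. Oja, "A simplified neuron model as a principal component analyzer", J. Math. Biol., Vol. 15, pp. 267–273, 1982.

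[5] W.-Y. Yan, U. Helmke and J. B. Moore, "Global analysis of Oja's flow for neural networks", IEEE Trans. Neural Networks, Vol. 5, pp. 674–683, 1994.

[6] D. Tsuzuki and K. Ohki, "Global convergence of Oja's component flow for general square matrices and its applications", arXiv:2510.00801.

[7] Z. Chen, X. Li, L. F. Yang, J. Haupt and T. Zhao, "On landscape of Lagrangian functions and stochastic search for constrained nonconvex optimization", arXiv:1806.05151.

[8] L. Xu, "Least mean square error reconstruction principle for self-organizing neural-nets", Neural Networks, Vol. 6, pp. 627–648, 1993.

[9] J. Lu and K. Thicke, "Orbital minimization method with ℓ¹ regularization", arXiv:1605.01036.

[10] J. Prüss, G. Simonett and R. Zacher, "On convergence of solutions to equilibria for quasilinear parabolic problems", arXiv:0807.1539.

[11] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices", J. Math. Anal. Appl., Vol. 4, pp. 72–84, 1962.

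[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid saddle points", arXiv:1710.07406.

[13] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes", Proc. Cambridge Philos. Soc., Vol. 54, pp. 417–425, 1958.

## Appendix: Proofs of theorems

A matrix is *positive stable* if all its eigenvalues have positive real part. Standard basis vectors are written $e_i$. We use four known facts.

- **(F1)** Suppose that a fixed point lies on a smooth manifold of fixed points whose tangent space is the kernel of the Jacobian. If minus the Jacobian is positive stable on the quotient by this kernel, the point is attracting [10, Theorem 2.1 and Remark 2.2].
- **(F2)** If H is symmetric and $HT+T^TH\succ0$, then T has no eigenvalue on the imaginary axis. The number of its eigenvalues with negative real part equals the number of negative eigenvalues of H [11].
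- **(F3)** Consider a $C^1$ self-map of a manifold with everywhere nonsingular derivative. The points whose orbits converge to fixed points having an eigenvalue of modulus greater than 1 form a null set [12, Theorem 2].
- **(F4)** If an L×L matrix M is positive stable, then $GM+M^TG=2e_Le_L^T$ has the unique solution $G=2\int_0^\infty e^{-tM^T}e_Le_L^Te^{-tM}dt$. It is positive definite if no eigenvector of M has last entry zero (the Hautus observability test).

The first lemma is essentially Lemmas 1 and 2 of [1].

**Lemma 1** *Let α ≠ 1. Up to right multiplication by an orthogonal matrix, a fixed point satisfies (3) and has the form $A=(s_1p_1,\dots,s_Lp_L)$. Here $p_1,\dots,p_N$ is a W-orthonormal basis with $Bp_i=\mu_iWp_i$, and $s_j=\sqrt{\omega_j}$. Moreover, $\omega_j=1$ for $j\le K$, and $\mu_js_j=0$ for $K<j\le L$.*

Proof: Multiply the fixed-point equation by $A^T$ and add the transpose. This gives $J_B(I-J_W)+(I-J_W)J_B=0$. Diagonalize $J_B\succeq0$. Then the first K rows and columns of $I-J_W$ vanish, and diagonalizing the remaining block gives (3).

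For $j\le K$, column j of the fixed-point equation reads $\beta(B-\mu_jW)Ae_j=0$. For $j>K$, we have $BAe_j=0$ because $B\succeq0$. Thus the nonzero columns are W-orthogonal generalized eigenvectors. Normalize them and complete them to an eigenbasis. ■

**Linearization.** Put $V=(p_1,\dots,p_N)$, $A=VX$, $C=\operatorname{diag}(\mu_i)$ and $G=(V^TV)^{-1}$. Then (2) becomes

$$\dot X=G\,[\,CX-\alpha CXX^TX-\beta XX^TCX\,]. \tag{6}$$

Since $W=(VV^T)^{-1}$, the matrices G and W have the same eigenvalues. Also, $BW=WB$ is equivalent to $CG=GC$. Every $G\succ0$ and every diagonal $C\succeq0$ of rank at least L arise from the data $W=G$, $B=G^{1/2}CG^{1/2}$. We may therefore construct examples by choosing G and C.

The fixed point $\bar X$ has diagonal entries $s_j$ and zeros elsewhere. Set $s_i=0$ for $i>L$, and $a_{ij}=\alpha\mu_i+\beta\mu_j$. Differentiating (6) gives $\dot U=-G\mathcal M(U)$, where

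$$\mathcal M(U)_{ij}=a_{ij}s_j(s_jU_{ij}+s_iU_{ji})-\mu_i(1-s_i^2)U_{ij}. \tag{7}$$

The term $s_iU_{ji}$ is absent for $i>L$.

If some $s_j=0$ with $j\le L$, column j satisfies the closed equation

$$\dot U_j=G\operatorname{diag}(0,\dots,0,\mu_{K+1},\dots,\mu_N)\,U_j .$$

Its matrix has a positive eigenvalue, since $\operatorname{rank}B\ge L>K$. Hence *every fixed point of rank less than L is linearly unstable.*

Assume from now on that $s_1,\dots,s_L>0$. Define

$$m_{ij}=\begin{cases}a_{ij}\omega_j&(i,j\le L),\\ \beta(\mu_j-\mu_i)&(i>L,\ j\le K),\\ \mu_i(\alpha\omega_j-1)&(i>L,\ K<j\le L),\\ 0&(j>L).\end{cases} \tag{8}$$

For the N×N matrices $E=U\bar X^T+\bar XU^T$ and $M=\mathcal M(U)\bar X^T$, formula (7) yields

$$M_{ij}=m_{ij}E_{ij},\qquad \dot E=-(GM+M^TG). \tag{9}$$

The entries $E_{ij}$ with $i\ge j$ and $j\le L$ can be prescribed freely. Let $\mathcal I$ be the set of pairs $i\ge j$ with $(m_{ij},m_{ji})\ne(0,0)$. Let T be the linear map from $(E_{ij})_{\mathcal I}$ to $((GM+M^TG)_{ij})_{\mathcal I}$.

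**Lemma 2** *If T has an eigenvalue with negative real part, $\bar X$ is linearly unstable. If T is positive stable and $\alpha\omega_j\ne1$ for all $j>K$, then $\bar X$ is attracting.*

Proof: We have $\mathcal M(U)=0$ exactly when $(E_{ij})_{\mathcal I}=0$. So $-T$ is the Jacobian on the quotient by its kernel, which proves the first claim.

Under the second hypothesis, the pairs $i\ge j$, $j\le L$ outside $\mathcal I$ are of two types:

1. $\mu_i=\mu_j=0$;
2. $i>L$, $j\le K$ and $\mu_i=\mu_j$.

Let Y be an N×L matrix supported on pairs of type 1. Let Θ be skew-symmetric and supported on pairs of type 2 and their transposes, so that it commutes with C. Let Ω be any skew-symmetric L×L matrix. Then $e^\Theta(\bar X+Y)e^\Omega$ is a fixed point.

At the origin, the derivative of this parametrization is an isomorphism onto $\ker\mathcal M$. Indeed, Ω accounts for the kernel of $U\mapsto E$, while Y and Θ account for the entries of E outside $\mathcal I$. Now apply (F1). ■

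**Proof of Theorem 1:** Fixed points of rank less than L violate (4) and are linearly unstable. It remains to treat those of full rank.

Choose weights $d_{ij}>0$ such that $d_{ij}=d_{i'j}$ whenever $G_{ii'}\ne0$. The rescaling $U_{ij}\mapsto\sqrt{d_{ij}}\,U_{ij}$ commutes with multiplication by G, and it conjugates $\mathcal M$ to an operator $\mathcal M'$.

By (7), $\mathcal M'$ is an orthogonal direct sum of blocks of size one and two. The scalar blocks are $2\mu_j\omega_j\ge0$ on $U_{jj}$, and $m_{ij}$ on $U_{ij}$ for $i>L$. For $i<j\le L$, the block on $(U_{ij},U_{ji})$ is $uv^T$, where

$$u=\big(a_{ij}s_j\sqrt{d_{ij}},\ a_{ji}s_i\sqrt{d_{ji}}\big)^T,\qquad v=\big(s_j/\sqrt{d_{ij}},\ s_i/\sqrt{d_{ji}}\big)^T .$$

If this block is nonzero, then $u^Tv=a_{ij}\omega_j+a_{ji}\omega_i>0$. The tangent of the angle between u and v is

$$\tau_{ij}=\frac{s_is_j\,|a_{ij}d_{ij}-a_{ji}d_{ji}|}{\sqrt{d_{ij}d_{ji}}\,(a_{ij}\omega_j+a_{ji}\omega_i)} .$$

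Let τ be the largest of these tangents, or zero if there is none. In each case of the theorem, the weights can be chosen so that

$$\tau(\kappa-1)<2\sqrt\kappa. \tag{10}$$

- If $L=1$, there is no block of size two.
- If α = 0, take $d_{ij}=1/\mu_j$ for $j\le K$ and $d_{ij}=d$ for $j>K$. Then $\tau_{ij}=0$ for $i,j\le K$, and $\tau_{ij}=s_j/\sqrt{d\mu_i}$ for $i\le K<j$. Take d large.
- If 0 < α < 1 and $L=2$, take $d_{i1}=a_{12}$ and $d_{i2}=a_{21}$ when the block is nonzero. Then τ = 0.
- If 0 < α < 1 and (iii) holds, take $d_{ij}=1/a_{ij}$, or 1 when $a_{ij}=0$. This is allowed because $G_{ii'}\ne0$ implies $\mu_i=\mu_{i'}$. Again τ = 0.
- If 0 < α < 1 and (iv) holds, which includes α = 1/2, take $d_{ij}=1$ for $j\le K$ and $d_{ij}=\beta/\alpha$ for $j>K$. Then $\tau_{ij}=0$ for $i\le K<j$, and $\tau_{ij}=|2\alpha-1|\,|\mu_i-\mu_j|/(\mu_i+\mu_j)$ for $i,j\le K$. Since $|\mu_i-\mu_j|<\mu_i+\mu_j$, (10) follows.

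Define a symmetric operator H by keeping the scalar blocks of $\mathcal M'$ and replacing each $uv^T$ with $(u^Tv)\,vv^T/|v|^2$. Then $\ker H=\ker\mathcal M'$. For $h=HU$, we have $\mathcal M'U=h+h'$ with $h'\perp h$ and $|h'|\le\tau|h|$ in the Frobenius norm.

Rescale time so that $\|G-I\|=(\kappa-1)/(\kappa+1)$. By (10),

$$\langle HU,G\mathcal M'U\rangle\ge\Big(1-\frac{\kappa-1}{\kappa+1}\sqrt{1+\tau^2}\Big)|h|^2>0\qquad(h\ne0).$$

Apply (F2) on the quotient by the kernel. It shows that T has no eigenvalue on the imaginary axis. It also shows that the number of eigenvalues with negative real part is the number of negative $m_{ij}$ with $i>L$.

By (8), this number is zero exactly when (4) holds. Here we use that $\mu_{K+1}=\dots=\mu_L=0$, and that some $\mu_i$ with $i>L$ is positive if $K<L$. Lemma 2 completes the proof. ■

The examples for Theorem 2 have widely separated eigenvalues. The next lemma is a block form of the scaling argument of Fisher and Fuller [13].

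The j-th *pivot* $P_j$ of a block matrix is the Schur complement of the first j−1 blocks within the first j blocks. It maps input j to output j when later inputs are zero and earlier inputs are chosen to make the earlier outputs zero.

**Lemma 3** *Let $\mathcal K_\epsilon\to\mathcal K$ as $\epsilon\downarrow0$. Let $D_\epsilon$ be block diagonal, with j-th block $\epsilon^{j-1}(D_j+o(1))$. If the pivots $P_j$ of $\mathcal K$ exist and every $P_jD_j$ is positive stable, then $\mathcal K_\epsilon D_\epsilon$ is positive stable for small ε.*

Proof: Fix j. In $\det(\mathcal K_\epsilon D_\epsilon-\epsilon^{j-1}\zeta I)$, divide block column i by $\epsilon^{\min(i,j)-1}$. The resulting polynomial in ζ tends to a nonzero constant times a power of ζ times $\det(P_jD_j-\zeta I)$. So each eigenvalue ζ of $P_jD_j$ gives an eigenvalue $\epsilon^{j-1}(\zeta+o(1))$, with multiplicity. As j varies, these exhaust the spectrum. ■

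Given ratios $r_{ij}>0$ for $i<j\le L$, call an L×L matrix M *patterned* if $M_{ij}=r_{ij}M_{ji}$ for $i<j$. Let $\mathcal K_G$ map the lower triangular entries of a patterned M to the lower triangular entries of $GM+M^TG$, with the diagonal outputs halved.

**Lemma 4** *$\det\mathcal K_G>0$ for every L×L matrix $G\succ0$.*

Proof: If $GM+M^TG=0$, then $G^{1/2}MG^{-1/2}$ is skew-symmetric, so $\operatorname{Tr}M^2\le0$. But

$$\operatorname{Tr}M^2=\sum_iM_{ii}^2+2\sum_{i<j}r_{ij}M_{ji}^2 ,$$

so $M=0$. Thus the determinant never vanishes on the connected set $G\succ0$. It is positive at $G=I$. ■

**Lemma 5** *Let $L=3$, $r_{12}=r\ne1$ and $r_{13}=r_{23}=\rho$. There are $G\succ0$ and a patterned M with*

$$GM+M^TG=2e_Le_L^T,\qquad M_{LL}<0. \tag{11}$$

Proof: Since $r\ne1$, we can choose a with $\sqrt r<a<(1+r)/2$. For small η > 0, put

$$M=\begin{pmatrix}a&r&\rho\eta\\1&a&\rho\eta\\ \eta&\eta&-\eta^3\end{pmatrix}.$$

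Two eigenvalues are real and close to $a\pm\sqrt r>0$. The third is positive, because

$$\det M=\rho\eta^2(1+r-2a)-\eta^3(a^2-r)>0.$$

By the last row, an eigenvector with last entry zero would be proportional to $(1,-1,0)^T$. The first two rows would then force $r=1$. Now apply (F4). ■

**Lemma 6** *Let 0 < α < 1. Add to a full-rank fixed point a coordinate and a column, both indexed by 0, by passing to $1\oplus G$, $\mu_0\oplus C$ and $1\oplus\bar X$. Suppose that $\mu_0>0$ differs from all the $\mu_i$. Then T keeps its old eigenvalues. The new eigenvalues are all positive if $\mu_0>\mu_i$ for all $i>L$. Otherwise, at least one is negative.*

Proof: Equation (9) splits into the old entries, the entry $E_{00}$, and the vector $(E_{i0})_{i\ge1}$. The entry $E_{00}$ contributes the eigenvalue $2\mu_0$.

On the vector, T acts as $(G+D'D^{-1})D$, where $D=\operatorname{diag}(m_{i0})$ and $D'=\operatorname{diag}(m_{0i})$. By (8), D is invertible and $D'D^{-1}\succeq0$. The first factor is therefore positive definite, and the eigenvalues have the signs of the $m_{i0}$. ■

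**Proof of Theorem 2:** Put $r=\alpha/\beta\ne1$. In all the examples below, $m_{ij}\neq0$ on $\mathcal I$. Hence T is similar to $\mathcal K_\epsilon D_\epsilon$, where $D_\epsilon$ is diagonal with entries $m_{ij}$ for $i>j$ and $2m_{jj}$. The matrix $\mathcal K_\epsilon$ maps $(M_{ij})_{\mathcal I}$ to $(Q_{ij})_{\mathcal I}$, where $Q=GM+M^TG$, with diagonal outputs halved. It depends on the $\mu_i$ only through the ratios $m_{ij}/m_{ji}$ for $i<j\le L$.

*Part (a).* First let $N=L$. Suppose that (11) holds with all ratios equal to r, as Lemma 5 provides for $L=3$. Take $\mu_j=\epsilon^{j-1}$ and $\bar X=I$.

Then $\mathcal K_\epsilon\to\mathcal K_G$, which is invertible by Lemma 4. Also $\epsilon^{L-1}D_\epsilon^{-1}\to\Pi/2$, where Π projects onto the (L,L) coordinate. Hence

$$\epsilon^{L-1}(\mathcal K_\epsilon D_\epsilon)^{-1}\to\tfrac12\Pi\mathcal K_G^{-1}.$$

By (11), the limit has the eigenvalue $M_{LL}/2<0$. So $\bar X$ is linearly unstable for small ε. All full-rank fixed points are orthogonal matrices and are equivalent to $\bar X$. Thus every fixed point is linearly unstable.

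Lemma 6 increases L and N together and preserves this conclusion. To increase N alone, pass to $1\oplus G$ and $\mu_0\oplus C$, with $\mu_0>0$ smaller than all previous eigenvalues. A full-rank fixed point selects L eigenvectors. If it does not select the new one, it inherits an old unstable eigenvalue. If it does, it omits a larger eigenvalue, and Lemma 6 shows that it is linearly unstable. This covers all $N\ge L\ge3$.

In these examples the generalized eigenvalues are positive and distinct. The full-rank fixed points form finitely many orthogonal orbits, which vary continuously with the data. Their instability therefore persists on an open set of data.

Trajectories are bounded, because

$$\tfrac12\tfrac{d}{dt}\operatorname{Tr}A^TA=\operatorname{Tr}(J_B-J_BJ_W)\le\lambda_1\operatorname{Tr}J_W-\lambda_N\operatorname{Tr}J_W^2$$

is negative for large A. By (F3) for the time-one map, almost no trajectory converges.

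Finally, (6) has the form $\dot X=\Phi(XX^T)X$. It preserves rank and induces a dynamics for $Z=XX^T$ on the manifold of positive semidefinite matrices of rank L. The solutions correspond to finitely many fixed points Z, each with Jacobian $-T$. If the distance of A(t) from the solutions tends to zero, Z(t) converges to one of them. By (F3), this happens only for a null set of Z(0). The corresponding set of A(0) is null as well, because $X\mapsto XX^T$ is a submersion on full-rank matrices.

*Parts (b) and (c).* By Lemma 6 with large $\mu_0$, it suffices to make T positive stable for $L=3$. Take

$$\begin{aligned}\text{(b)}\quad&C=\operatorname{diag}(1,\epsilon,0,\epsilon^2),&&(\omega_1,\omega_2,\omega_3)=(1,1,\omega),\\ \text{(c)}\quad&C=\operatorname{diag}(1,\epsilon,\epsilon^3,\epsilon^2,\epsilon^3+\epsilon^4),&&(\omega_1,\omega_2,\omega_3)=(1,1,1).\end{aligned}$$

The limiting ratios are $r_{12}=r$ and $r_{13}=r_{23}=\rho:=r\omega_3$. By (8), the entries of $D_\epsilon$ fall into the following blocks. Only the first three occur in (b).

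| Block | column 1 | column 2 | (4,3) | (3,3) | (5,3) |
|---|---|---|---|---|---|
| Order | 1 | ε | ε² | ε³ | ε⁴ |
| Sign | + | + | − | + | − |

A matrix with positive definite symmetric part, multiplied by a positive diagonal matrix, is positive stable. By Lemma 3, it is therefore enough to find G such that $P_1$ and $P_2$ have positive definite symmetric parts, while $P_3<0$, $P_4>0$ and $P_5<0$.

Let $G_0$ be the 3×3 matrix from Lemma 5. The first-column block of $\mathcal K_{G_0}$ is $G_0+(G_0)_{11}\operatorname{diag}(0,r,\rho)\succ0$. Let R be its Schur complement, acting on $x=(M_{22},M_{32},M_{33})^T$. Lemma 4 gives $\det R>0$, and (11) gives $(R^{-1})_{33}<0$. Hence

$$\Delta:=R_{11}R_{22}-R_{12}R_{21}<0,\qquad \xi:=\det R/\Delta<0 .$$

We also have $R_{11}>0$. To see this, take $x=(1,0,0)^T$, and choose the first column of the patterned matrix M so that the first column of $G_0M+M^TG_0$ vanishes. With $D=\operatorname{diag}(1,1/r,1/\rho)$, the matrix MD is symmetric. Therefore

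$$2R_{11}/r=\operatorname{Tr}[MD(G_0M+M^TG_0)]=2\operatorname{Tr}(DM^TG_0M)>0 .$$

Now set

$$G=(G_0\oplus0)+vv^T+ww^T\succ0,\qquad v=ke_2+e_4,\qquad w=le_3+e_5 .$$

For (b), omit w, the fifth coordinate, and the vector z below. The first pivot is

$$P_1=G+G_{11}\operatorname{diag}(0,r,\rho,0,0)\succ0 .$$

Put $y=M^Tv$ and $z=M^Tw$. The first column of Q vanishes exactly when $y_1=z_1=0$ and the first-column outputs of $\mathcal K_{G_0}$ vanish. After this elimination, the remaining outputs are

$$\begin{aligned}
Q_{22}/2&=(Rx)_1+ky_2, & Q_{42}&=y_2=kx_1+M_{42},\\
Q_{32}&=(Rx)_2+ky_3+lz_2, & Q_{52}&=z_2=lx_2+M_{52},\\
Q_{33}/2&=(Rx)_3+lz_3, & Q_{43}&=y_3=k\rho x_2+M_{43},\\
&& Q_{53}&=z_3=lx_3+M_{53}.
\end{aligned}$$

For $P_2$, set $x_3=M_{43}=M_{53}=0$. The quadratic form of $P_2$ is

$$x^TRx+\rho k^2x_2^2+y_2^2+z_2^2 .$$

Since $R_{11}>0$, this form is positive definite for large k, whatever the value of l.

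Eliminating the second block imposes $y_2=z_2=0$, $(Rx)_1=0$ and $(Rx)_2=-ky_3$. With $x_3=0$, this gives $x_2=-kR_{11}y_3/\Delta$. Hence

$$P_3=(1+\rho k^2R_{11}/\Delta)^{-1},$$

which is negative for large k. By Lemmas 3 and 2, this proves (b).

Eliminating the third block imposes $y_3=0$, so that $(Rx)_3=\xi x_3$. Hence $P_4=\xi+l^2$, which is positive for large l. Eliminating the fourth block imposes $\xi x_3+lz_3=0$, which gives $P_5=\xi/(\xi+l^2)<0$. This proves (c). ■

**Proof of Theorem 3:** Write $2\alpha-1=\sigma t$, with $\sigma=\pm1$ and $t>0$. We construct a pair satisfying (11) for $L=4$, with all ratios equal to $\alpha/\beta=(1+\sigma t)/(1-\sigma t)$, and with G of condition number $O(t^{-2})$. The proof of Theorem 2(a) then applies. Adding coordinates does not change the condition number if G is first scaled to have smallest eigenvalue 1.

For symmetric S, let $\mathcal H(S)_{ij}=\operatorname{sgn}(j-i)S_{ij}$. Then $S+\sigma t\mathcal H(S)$ is patterned. Put $n_0=(1,1,1,0)^T$. Let F be the 4×3 matrix with columns

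$$(1,-1,0,0)^T/\sqrt2,\qquad \sigma(1,1,-2,0)^T/\sqrt6,\qquad e_4 ,$$

which form an orthonormal basis of $n_0^\perp$. Put

$$M_0=\frac1{5\sqrt3}\begin{pmatrix}-2&5&0\\-5&5&3\\0&3&-1\end{pmatrix}.$$

Direct multiplication shows that $\sigma F^T\mathcal H(n_0n_0^T)F$ is the skew-symmetric part of $M_0$.

The integer matrix above has characteristic polynomial $\zeta^3-2\zeta^2+3\zeta-3$, so $M_0$ is positive stable by the Routh–Hurwitz test. By its tridiagonal form, no eigenvector has last entry zero. By (F4), the solution $G_*$ of $G_*M_0+M_0^TG_*=2e_3e_3^T$ is positive definite.

Define

$$n=n_0+\tfrac14\sqrt t\,e_4,\qquad S=nn^T+\tfrac t2F(M_0+M_0^T)F^T,\qquad M=S+\sigma t\mathcal H(S).$$

Then $M_{44}=t\,(1/16-1/(5\sqrt3))<0$. Moreover, $M=nn^T+tY_t$, where $Y_t\to Y_0$ as $t\to0$ and $F^TY_0F=M_0$.

The nonzero eigenvalue of $nn^T$ stays separated from zero. So M has an eigenvalue $\nu\to3$ with an eigenvector $u=n+O(t)$. Its complementary invariant subspace has a basis $F_t\to F$. Write $MF_t=tF_tM_t$. Multiplying by $F^T(I-nn^T/|n|^2)$ and dividing by t shows that $M_t\to M_0$. Thus M is positive stable for small t.

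Let G solve $GM+M^TG=2e_4e_4^T$. In the basis $(u,F_t)$, this equation gives

$$\begin{aligned}u^TGu&=u_4^2/\nu=t\,(1/48+o(1)),\\ u^TGF_t&=2u_4\,e_4^TF_t(\nu I+tM_t)^{-1}=O(\sqrt t),\\ F_t^TGF_t&=t^{-1}(G_*+o(1)).\end{aligned}$$

Hence the matrix of G in the basis $(t^{-1/2}u,\ t^{1/2}F_t)$ tends to $(1/48)\oplus G_*\succ0$. Since $(u,F_t)$ tends to an invertible matrix, G is positive definite and has condition number $O(t^{-2})$. ■

**Proof of Theorem 4:** A solution has all $\omega_j=1$. For α < 1, it therefore satisfies (4) exactly when it is principal. Theorem 1 gives sufficiency.

Theorem 2 excludes $\alpha\in(0,1)\setminus\{1/2\}$ when $L\ge3$. Three cases remain, and in each we take distinct positive eigenvalues.

Let α < 0 and $L\ge2$. Take $N=L$ and $\bar X=I$, with $\mu_1/\mu_2$ so large that $m_{12}m_{21}<0$. For diagonal G, the operator T has the eigenvalue

$$G_{11}m_{12}+G_{22}m_{21}, \tag{12}$$

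which can be made negative.

Let α > 1. Take $G=I$ and $N=L+1$. At a principal solution, T has the eigenvalue $\beta(\lambda_L-\lambda_{L+1})<0$.

Let α = 1, again with $G=I$ and $N=L+1$. The manifold $X^TX=I$ consists of fixed points. Formula (7) remains valid at every solution, and it shows that $\ker\mathcal M$ is the tangent space of this manifold. On the quotient, the eigenvalues of $\mathcal M$ are $\mu_i+\mu_j>0$ for $i,j\le L$. By (F1), nonprincipal solutions are stable too. ■

**Proof of Theorem 5:** Sufficiency is due to [1]. For α = 1/2, use the potential $\frac12\operatorname{Tr}[J_B(I-J_W/2)]$ and the Euclidean metric. For α = 0, use $\frac12(\log\det J_B-\operatorname{Tr}J_W)$ and the metric $\operatorname{Tr}(U_1^TU_2J_B^{-1})$.

At a fixed point of a gradient flow, the Jacobian is self-adjoint for the metric, so it is diagonalizable over $\mathbf R$. For each remaining α, we give a fixed point with $\det J_B\ne0$ at which this fails.

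Let $\alpha\in(0,1)\setminus\{1/2\}$. Take the example of Theorem 2(a) with $N=L$, and move G along a segment to I. At the start, T has an eigenvalue with negative real part. At I, it is positive stable. By Lemma 4 with the ratios $m_{ij}/m_{ji}$, it is invertible along the whole segment. So at some point it has a nonzero purely imaginary eigenvalue.

Let $\alpha\notin[0,1]$. Take $N=L$ and $\bar X=I$, with $\mu_1/\mu_2$ so large that $m_{12}m_{21}<0$. Choose a diagonal G for which (12) vanishes. The block of the Jacobian on $(U_{12},U_{21})$ then has rank one and trace zero, so it is nonzero and nilpotent.

Let α = 1. First take one feature, with

$$G=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad C=\operatorname{diag}(1,15),\qquad x=(3,-1)^T/\sqrt{10}.$$

Then x is a fixed point and $x^TGCx=0$. Its Jacobian $-2GCxx^T$ is therefore nonzero and nilpotent. Taking the direct sums of G, C and x with $I_{L-1}$ keeps this matrix as the restriction of the Jacobian to an invariant subspace. ■
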